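# A Short Proof for Probit and Logistic Regression from Truncated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ilyas, Zampetakis and Daskalakis [IZD20] showed that stochastic gradient methods recover the parameters of truncated probit and logistic regression from polynomially many samples. They treat the two models separately, through strong concavity and through local quasi-concavity. We give one elementary proof of both results, for the same algorithms and the same projection set. It rests on a single inequality: the slope of the log-odds of the observed label is at least the probability of surviving truncation. The only result quoted is the Azuma–Hoeffding inequality, and all constants are explicit.

## 1 Introduction

A classifier can be badly misled when its training examples were selected according to the response. Take a logistic model with latent response $z=\mu+\xi$ and label $\mathbf 1_{z\ge0}$, and discard every example with $z<a$, where $a<0$. Writing $\sigma$ for the sigmoid, a surviving example is positive with probability $e^a+(1-e^a)\sigma(\mu)$. This never falls below $e^a$, so ordinary logistic regression fits the wrong model. The correct log-likelihood is not concave either, since for a positive example it is bounded and non-constant.

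Regression under truncation is an old subject in econometrics [Ame73; HW77]. Efficient algorithms came much later, first for Gaussian estimation [Das+18] and then for linear regression [Das+19]. The main results of [IZD20], its Theorems 2 and 4, cover probit and logistic regression with the latent response truncated to an interval.

The probit proof in [IZD20] computes the Hessian, establishes a quantitative monotonicity property of truncated Gaussian variances, imports an estimate from [Das+18], and applies a convergence theorem for strongly convex functions. The logistic proof derives a closed-form gradient, shows that the population likelihood is strictly quasi-concave, transfers a local form of this property to minibatches, and applies the convergence theorem of [HLS15]. Both convergence theorems bound function values, which must then be converted into parameter error. We know of no other proof of these two results.

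**Our Contributions.** We replace both arguments by a comparison of two conditional means (Lemma 1). It shows that, in either model, the expected gradient of every sample points toward the true parameter (Lemma 2). Both main results (Theorems 1 and 2) then follow by tracking the distance to that parameter. We need no Hessian, no comparison of variances, no form of concavity, and no bound on likelihood values. As a by-product, the proof extends from intervals to arbitrary known filters (Section 4).

Several ingredients come from earlier work.

- For logistic noise Lemma 1 is an equality, implicit in the gradient formula (14)–(15) of [IZD20]. Our observation is that it persists as an inequality for Gaussian noise, and that it controls both factors of the expected gradient.
- Using monotonicity of the link in place of concavity is an idea found in [Kak+11; JN19].
- The closest work in approach is [Zil+26]. It shows that the likelihood gradient of truncated Cox regression points toward the truth, and deduces convergence of SGD with unspecified model-dependent constants.
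- The two distance recursions are standard. See [Nem+09; JN19] for SGD and [Nes84; HLS15] for normalized steps.
- Reading the data in random order follows [Das+19], which relies on [Sha16]. Here a counting argument suffices.

## 2 A Common Framework for the Two Models

### 2.1 Preliminaries

Let $\xi$ be standard Gaussian (probit) or standard logistic, with density $f$ and distribution function $F$. Fix $-\infty\le a<0<b\le\infty$, let $S_0=[a,0)$ and $S_1=[0,b]$, and put

$$P_y(\mu)=\Pr[\mu+\xi\in S_y]=\int_{S_y}f(z-\mu)\,dz,\qquad p=\frac{P_1}{P_0+P_1}.$$

Thus $P_0+P_1$ is the survival probability, and $p$ is the probability that a survivor has label 1.

**Definition 1** (Truncated Probit/Logistic Model). *We are given fixed covariates $x_1,\dots,x_n\in\mathbb R^d$ and independent labels $y_i\in\{0,1\}$ with $\Pr[y_i=1]=p(\theta_*^\top x_i)$. The task is to estimate $\theta_*$.*

### 2.2 Approach

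We express the likelihood through the log-odds $h=\log(P_1/P_0)$, so that $p=\sigma(h)$. With $\mu=\theta^\top x$, the log-likelihood of a sample is $\ell(\theta;x,y)=y\,h(\mu)-\log(1+e^{h(\mu)})$. The chain rule gives

$$\nabla_\theta\ell(\theta;x,y)=\big(y-p(\mu)\big)\,h'(\mu)\,x,\qquad p'=p(1-p)\,h'. \tag{1}$$

Let $\psi=-f'/f$, and let $\mathbb E_y$ denote expectation conditioned on $\mu+\xi\in S_y$. Differentiating the integral for $P_y$ gives $P_y'/P_y=\mathbb E_y[\psi(\xi)]$. Hence

$$h'(\mu)=\mathbb E_1[\psi(\xi)]-\mathbb E_0[\psi(\xi)]. \tag{2}$$

### 2.3 Instantiations: Probit and Logistic Regression

Both noise distributions satisfy

$$\psi-2F\ \text{ is nondecreasing},\qquad \mathbb E[\psi(\xi)^2]\le1. \tag{3}$$

**Probit regression.** Here $\psi(z)=z$, and $(\psi-2F)'=1-2f\ge1-2/\sqrt{2\pi}>0$.

**Logistic regression.** Here $f=F(1-F)$, so $\psi=2F-1$, which lies in $[-1,1]$.

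## 3 Theoretical Analysis for Probit and Logistic Regression

We work under the hypotheses of [IZD20], with parameters $B,c,\alpha>0$. All norms are Euclidean.

**Assumption 1** (*Norm bound*). $\|x_i\|\le B$ for all $i$.

**Assumption 2** (*Thickness*). $\frac1n\sum_i x_ix_i^\top\succeq cI$.

**Assumption 3** (*Both labels occur*). $P_y(\theta_*^\top x_i)\ge\alpha$ for all $i$ and $y$.

The projection set is

$$\mathcal R_\alpha=\{\theta:\ \theta^\top x_i\in J\text{ for all }i\},\qquad J=\{\mu:\ P_0(\mu)\ge\alpha,\ P_1(\mu)\ge\alpha\}.$$

Since $f$ is even and decreasing on $[0,\infty)$, the derivative $P_1'(\mu)=f(\mu)-f(b-\mu)$ has the sign of $b/2-\mu$. Likewise $P_0'$ has the sign of $a/2-\mu$. So $J$ is a closed interval, and $\mathcal R_\alpha$ is a convex polytope containing $\theta_*$. The projection $\Pi$ onto it is a convex quadratic program, and it satisfies

$$\|\Pi(\theta+w)-\theta_*\|^2\le\|\theta+w-\theta_*\|^2=\|\theta-\theta_*\|^2-2\langle w,\theta_*-\theta\rangle+\|w\|^2. \tag{4}$$

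*Conventions.* Assumption 2 is printed in [IZD20] without the factor $1/n$, which does appear in [Das+19]. The factor is necessary: otherwise $x_1=1$, $x_2=\dots=x_n=0$ would be allowed, and only one label would depend on $\theta_*$. We read "polynomial in $c$" as polynomial in $1/c$. We also define $\mathcal R_\alpha$ with weak inequalities, so that $\Pi$ exists.

The following inequality is the heart of the proof.

**Lemma 1.** *In both models, $h'(\mu)\ge P_0(\mu)+P_1(\mu)$ for every $\mu$.*

*Proof.* We have $\xi\ge-\mu$ under $\mathbb E_1$ and $\xi<-\mu$ under $\mathbb E_0$. So by (3), the mean of $(\psi-2F)(\xi)$ is at least as large under $\mathbb E_1$ as under $\mathbb E_0$. By (2),

$$h'(\mu)\ge2\,\mathbb E_1[F(\xi)]-2\,\mathbb E_0[F(\xi)].$$

Unconditionally, $F(\xi)$ is uniform on $[0,1]$. With $v=F(-\mu)$, it is therefore uniform on $[v,v+P_1]$ under $\mathbb E_1$ and on $[v-P_0,v]$ under $\mathbb E_0$. The right side equals $(2v+P_1)-(2v-P_0)=P_0+P_1$. ∎

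From now on, set

$$G=\frac{2B}{\sqrt\alpha},\qquad \lambda=\frac{\alpha^2c}{2},\qquad D=\frac G\lambda=\frac{4B}{\alpha^{5/2}c},\qquad m=\Big\lceil\frac{cn}{2B^2}\Big\rceil .$$

Since $c\le B^2$, we have $1\le m\le n$.

**Lemma 2.** *For every $\theta\in\mathcal R_\alpha$ and every $i$, we have $\|\nabla\ell(\theta;x_i,y_i)\|\le G$ and*

$$\mathbb E_{y_i}\big\langle\nabla\ell(\theta;x_i,y_i),\,\theta_*-\theta\big\rangle\ \ge\ \alpha^2\big(x_i^\top(\theta_*-\theta)\big)^2,$$

*where the expectation is over the label $y_i$.*

*Proof.* On $J$, (3) gives $\mathbb E_y[\psi(\xi)^2]\le1/P_y\le1/\alpha$ for $y=0,1$. Hence $h'\le2/\sqrt\alpha$ by (2), and the norm bound follows from (1).

Next we use Lemma 1 twice. On $J$,

$$h'\ge2\alpha,\qquad p'=\frac{P_0P_1}{(P_0+P_1)^2}\,h'\ \ge\ \frac{P_0P_1}{P_0+P_1}\ \ge\ \frac\alpha2 .$$

The points $\mu=\theta^\top x_i$ and $\mu_*=\theta_*^\top x_i$ lie in the interval $J$. By (1) and the mean value theorem, the expectation in the lemma is

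$$h'(\mu)\,\big(p(\mu_*)-p(\mu)\big)(\mu_*-\mu)\ \ge\ 2\alpha\cdot\frac\alpha2\,(\mu_*-\mu)^2.\qquad∎$$

Both algorithms read the samples in a uniformly random order, independent of the labels. (Section 3.3 covers other sampling schemes.) Let $g_j(\theta)$ be the gradient of $\ell$ at the $j$-th sample read. Let $\mathcal F_j$ be the history consisting of the first $j$ indices and their labels.

**Lemma 3.** *If $\theta\in\mathcal R_\alpha$ is determined by $\mathcal F_{j-1}$, then*

$$\mathbb E\big[\langle g_j(\theta),\theta_*-\theta\rangle\mid\mathcal F_{j-1}\big]\ \ge\ \begin{cases}\lambda\|\theta-\theta_*\|^2,& j\le m,\\ 0,& m<j\le n.\end{cases}$$

*Moreover, every point of $\mathcal R_\alpha$ is within distance $D$ of $\theta_*$.*

*Proof.* Given $\mathcal F_{j-1}$, the next index is uniform among the unread ones, and its label has its original distribution. By Lemma 2, the expectation is at least $\alpha^2(\theta_*-\theta)^\top\Sigma\,(\theta_*-\theta)\ge0$, where $\Sigma$ is the average of $x_ix_i^\top$ over the unread indices. If $j\le m$, the samples already read contribute at most $(j-1)B^2I\preceq\frac{cn}2I$ to $\sum_ix_ix_i^\top$. Thus $\Sigma\succeq\frac c2I$, which gives the first case.

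Finally, taking $j=1$ yields $\lambda\|\theta-\theta_*\|^2\le G\|\theta-\theta_*\|$ for every $\theta\in\mathcal R_\alpha$. ∎

### 3.1 Probit Regression

Projected SGD starts at any fixed $\theta_0\in\mathcal R_\alpha$ and returns the average of its iterates:

$$\theta_t=\Pi\Big(\theta_{t-1}+\frac{g_t(\theta_{t-1})}{\lambda t}\Big),\qquad\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t .$$

**Theorem 1** (Main result for probit regression; Theorem 2 of [IZD20]). *Under Assumptions 1–3, for every $T\le n$,*

$$\mathbb E\|\bar\theta_T-\theta_*\|^2\le\frac{8D^2}{\min(T,m)} .$$

*In particular, if $n\ge 25600\,B^4/(\alpha^5c^3\varepsilon^2)$, then $\|\bar\theta_n-\theta_*\|\le\varepsilon$ with probability at least 99%.*

*Proof.* Let $e_t=\mathbb E\|\theta_t-\theta_*\|^2$. For $t\le m$, inequality (4) and Lemmas 2 and 3 give

$$e_t\le\Big(1-\frac2t\Big)e_{t-1}+\frac{D^2}{t^2}.$$

So $e_1\le D^2$. Since $\frac{t-2}{t-1}+\frac1t\le1$ for $t\ge2$, induction gives $e_t\le D^2/t$ for all $t\le m$. For $t>m$, the same facts give $e_t\le e_{t-1}+D^2/t^2$, and hence $e_t\le2D^2/m$.

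With $\tau=\min(T,m)$, both cases imply $e_t\le2D^2T/(\tau t)$ for $t\le T$. By the triangle inequality in $L^2$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,

$$\big(\mathbb E\|\bar\theta_T-\theta_*\|^2\big)^{1/2}\le\frac1T\sum_{t=1}^T\sqrt{e_t}\le\sqrt{8D^2/\tau}.$$

For $T=n$ we have $8D^2/m\le256B^4/(\alpha^5c^3n)$, and Markov's inequality finishes the proof. ∎

### 3.2 Logistic Regression

The proof of Theorem 1 applies unchanged to logistic noise, so plain SGD already learns this model. The guarantee of [IZD20] concerns *normalized* SGD, which we now analyze too. We use the following standard bound.

**Azuma–Hoeffding inequality** [Hoe63; Azu67]. *Let $Z_1,\dots,Z_k\in[-G,G]$ be adapted to a filtration, each with conditional mean at least $\nu$ given the past. Then $\Pr[\frac1k\sum_jZ_j<\nu-s]\le e^{-ks^2/(2G^2)}$ for all $s>0$.*

Projected normalized SGD with batch size $k$ starts at any fixed $\theta_0\in\mathcal R_\alpha$ and sets

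$$\bar g_t=\frac1k\sum_{j=(t-1)k+1}^{tk}g_j(\theta_{t-1}),\qquad\theta_t=\Pi\Big(\theta_{t-1}+\eta\,\frac{\bar g_t}{\|\bar g_t\|}\Big).$$

It stays put if $\bar g_t=0$, and it returns $\theta_T$. By Lemma 3, only accuracies $\varepsilon\le D$ need to be considered.

**Theorem 2** (Main result for logistic regression; Theorem 4 of [IZD20]). *Under Assumptions 1–3, let $0<\varepsilon\le D$ and $0<\delta<1$, and suppose that*

$$\eta=\frac{\varepsilon^2}{8D},\qquad T\ge\frac{64D^4}{\varepsilon^4},\qquad k\ge\frac{32D^2}{\varepsilon^2}\log\frac T\delta,\qquad n\ge\frac{2B^2kT}{c}.$$

*Then $\|\theta_T-\theta_*\|\le\varepsilon$ with probability at least $1-\delta$. In particular, $\mathrm{poly}(1/\varepsilon,1/\alpha,B,1/c)$ samples suffice for probability 99%.*

*Proof.* Let $r_t=\|\theta_t-\theta_*\|$. Only $kT\le m$ samples are read, so the first case of Lemma 3 applies throughout.

Condition on the history before step $t$, and suppose that $r_{t-1}\ge\varepsilon/2$. Let $u=(\theta_*-\theta_{t-1})/r_{t-1}$. The $k$ variables $\langle g_j(\theta_{t-1}),u\rangle$ in the batch lie in $[-G,G]$ and have conditional means at least $\lambda r_{t-1}\ge\lambda\varepsilon/2$. By Azuma–Hoeffding,

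$$\langle\bar g_t,u\rangle\ge\lambda\varepsilon/4 \tag{5}$$

except with probability $e^{-k\varepsilon^2/(32D^2)}\le\delta/T$. So with probability at least $1-\delta$, (5) holds at every step with $r_{t-1}\ge\varepsilon/2$. We work on this event.

If $r_{t-1}\ge\varepsilon/2$, then (5) and $\|\bar g_t\|\le G$ give

$$\Big\langle\frac{\bar g_t}{\|\bar g_t\|},\,\theta_*-\theta_{t-1}\Big\rangle\ge\frac{\lambda\varepsilon}{4G}\cdot\frac\varepsilon2=\eta,$$

so $r_t^2\le r_{t-1}^2-\eta^2$ by (4). If $r_{t-1}<\varepsilon/2$, then $r_t\le r_{t-1}+\eta\le\varepsilon$. Since $r_0\le D$, induction yields

$$r_t^2\le\max\{\varepsilon^2,\ D^2-t\eta^2\}.$$

As $T\eta^2\ge D^2$, we conclude that $r_T\le\varepsilon$. ∎

The batch size is of order $\varepsilon^{-2}\log(T/\delta)$, and the number of steps is of order $\varepsilon^{-4}$. These orders match Lemma 4 and Theorem 3 of [IZD20], with the dependence on $c$ now explicit. The proof also shows that every iterate from step $64D^4/\varepsilon^4$ to step $T$ is $\varepsilon$-accurate, so any of them may be returned.

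### 3.3 Other Implementations of the Gradient Step

**Simulated gradients.** Instead of evaluating (1), one may estimate it by sampling, as suggested in [IZD20]. Draw $\xi'$ conditioned on $\mu+\xi'\in S_y$ and $\xi''$ conditioned on $\mu+\xi''\in[a,b]$, and use $(\psi(\xi')-\psi(\xi''))\,x$. This is unbiased because $\ell=\log P_y-\log(P_0+P_1)$, so Lemma 3 still holds once the draws are added to the history.

Each of $\psi(\xi')$ and $\psi(\xi'')$ has second moment at most $1/\alpha$. The estimate therefore has second moment at most $G^2$, which is all that Theorem 1 needs. For logistic noise its norm is always at most $2B\le G$, which is all that Theorem 2 needs.

**Sampling with replacement.** If each draw is a uniform covariate with a fresh label, as in SGD on the population likelihood, then $\Sigma\succeq cI$ in Lemma 3. Its first case then holds for every $j$.

Suppose instead that $N$ stored samples are drawn with replacement, where $N=T$ or $N=kT$. They are distinct except with probability $N^2/(2n)$. Conditioned on being distinct, they form the start of a uniformly random order. So we choose $N$ for failure probability $1/200$ and take $n\ge\max\{100N^2,\,2B^2N/c\}$. Both 99% guarantees then hold with polynomial sample size.

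## 4 Beyond Interval Truncation

This section is not needed for the main results. Suppose that a latent response $z$ survives with probability $\phi(z)$, for any known measurable $\phi:\mathbb R\to[0,1]$. Now $P_y(\mu)$ is the probability of surviving with label $y$, and $\mathbb E_y$ conditions on that event. The set $J$ need not be an interval, so we replace it. The change of measure below is of the kind used in [Das+18; Das+19].

**Corollary 1.** *Under Assumptions 1–3, Theorems 1 and 2 hold for every such $\phi$, after replacing $J$ by $[-M,M]$ with $M=F^{-1}(1-\alpha)$, and replacing $\alpha$ by $\alpha^{10}$ in all other constants.*

*Proof.* Equations (1) and (2) are unchanged. Under $\mathbb E_1$, the variable $F(\xi)$ is at least $v$ and has density at most $1/P_1$, so its mean is at least $v+P_1/2$. Likewise its mean under $\mathbb E_0$ is at most $v-P_0/2$. Hence Lemma 1 still holds.

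It remains to show that $[-M,M]$ contains each $\mu_*=\theta_*^\top x_i$, and that $P_y\ge\alpha^{10}$ on it. The first claim follows from $\alpha\le P_1(\mu_*)\le F(\mu_*)$ and $\alpha\le P_0(\mu_*)\le F(-\mu_*)$. For the second, let $|\mu|\le M$.

For logistic noise, $|P_y'/P_y|\le1$ and $e^M\le1/\alpha$, so $P_y(\mu)\ge\alpha e^{-2M}\ge\alpha^3$. For Gaussian noise, $\alpha=1-F(M)\le e^{-M^2/2}$, and Cauchy–Schwarz gives

$$\alpha^2\le P_y(\mu_*)^2\le P_y(\mu)\int\frac{f(z-\mu_*)^2}{f(z-\mu)}\,dz=P_y(\mu)\,e^{(\mu-\mu_*)^2}\le P_y(\mu)\,\alpha^{-8}.\qquad∎$$

## 5 Conclusion

Truncated probit and logistic regression are learnable for the same reason: the log-odds increase at a rate no smaller than the survival probability. This makes every expected gradient point toward the true parameter, and both guarantees of [IZD20] follow from elementary distance recursions. We have not tried to optimize the exponents.
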